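# Monotonic Bandits with a Random Threshold: Tight Regret Bounds and the Price of Uniform Goodness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a threshold-based monotonic bandit, $K$ arms have increasing means. The learner should play the first arm above a threshold $\tau$, the $\ell$-th arm above it, or the arm closest to it. Varude, Chaudhary, Kaushik and Chaporkar proved regret lower bounds of order $\log T$ for each fixed instance. We determine the best guarantee that holds for all means when $\tau$ is drawn uniformly and shown to the learner. For $K>2\ell$, and up to absolute constants, it is
$$\min\Big\{T,\ \sqrt{T\log(2+K/\sqrt T)}+\min\{\sqrt{\ell T},\,T^{2/3}\}\Big\},$$
with $\ell=1$ for the first and third objectives. We then show that, for the first two objectives, no uniformly good policy attains this rate. Under any continuous prior density on the means, the best Bayes regret of such a policy is an explicit constant times $\sqrt{T\log T}$ for $\ell=1$, and $T^{1-o(1)}$ for $\ell\ge2$. Without the restriction, $O(\sqrt T)$ is achievable in both cases.

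## I. Introduction

A clinician may want the lowest dose that reaches an efficacy target. A radio link may run a few rate levels below the point where decoding starts to fail, to keep a safety margin. In both cases the options are ordered, and the right one is defined by its position relative to a threshold. Varude et al. [1] model such tasks as bandit problems, charging each pull the distance between its mean and the mean of the right arm.

They study uniformly good policies, whose regret is subpolynomial on every instance. When the target is the first arm $k^*$ above $\tau$, their asymptotic lower bound is
$$\frac{\mu_{k^*}-\mu_{k^*-1}}{I(\mu_{k^*-1},\tau)}\,\log T, \tag{1}$$
where $I$ is the Bernoulli Kullback–Leibler divergence. Their other bounds have a similar form.

We ask how far this theory can be strengthened into a guarantee that is uniform over the means. If an adversary chooses both the means and $\tau$, the regret is linear, because the target jumps whenever $\tau$ passes a mean. That example needs the threshold to be aligned with the means. We therefore keep the means adversarial and randomize only $\tau$. The coefficient in (1) is not integrable in $\tau$, so it does not predict the answer.

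### A. Related Work

In classical bandits, pointwise and average optimality are compatible. Lai [3] gave policies that meet the Lai–Robbins bound [2] and also have asymptotically optimal Bayes regret, of order $\log^2T$, under regular priors. Salomon et al. [4] studied weaker polynomial versions of uniform goodness. The nearest precedent for our Theorem 2 is in best-arm identification, where Jang et al. [5] show that every $\delta$-correct algorithm has infinite expected sample size under a Gaussian prior.

For monotone means, Garivier et al. [6] treat fixed-confidence identification, and Cheshire et al. [7], [8] treat fixed budgets. In particular, [7] shows that with $n$ samples the minimax expected distance from $\tau$ of the farthest misclassified arm has order $\sqrt{\log K/n}$. Karp and Kleinberg [9] and Gretta and Price [10] solve the underlying noisy binary search problem. These works do not measure cumulative regret, and their targets lie at the crossing.

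Randomizing one input follows the idea of smoothed analysis [11]. The exponent $2/3$ is familiar from partial monitoring, where informative actions can be costly [12]. To our knowledge, no tight distribution-free or Bayesian rate was known for the regret of [1].

### B. Our Contributions

1. **The minimax rate.** We prove lower and upper bounds that match up to absolute constants in $K$, $\ell$ and $T$, for all three objectives (Theorem 1 and Corollary 1). The rate moves from $\sqrt T$ to $T^{2/3}$ as $\ell$ grows to $T^{1/3}$. It does not depend on $K$ while $K\le\sqrt T$.
2. **The price of uniform goodness.** Suppose the regret must be at most $T^{\alpha+o(1)}$ on every instance, where $0\le\alpha<1$. The best Bayes regret is then $T^{1-\alpha/2+o(1)}$ for $\ell\ge2$. For threshold crossing it is an explicit constant times $\sqrt{(1-\alpha)T\log T}$ (Theorems 2 and 5).

## II. Model and Objectives

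Arm $k\in\{1,\dots,K\}$ gives independent Bernoulli rewards with unknown mean $\mu_k$. A policy $\pi$ selects arm $k(t)$ in round $t$. It may be randomized and may depend measurably on $K$, $\ell$, $T$ and the threshold $\tau\in(0,1)$. Let $k'=\min\{k:\mu_k\ge\tau\}$. The optimal arm $k^*$ is defined in one of three ways.

- (i) *Threshold crossing:* $k^*=k'$.
- (ii) *Rank $\ell$:* $k^*=k'+\ell-1$. Objective (i) is the case $\ell=1$.
- (iii) *Proximity:* $k^*$ is the smallest index minimizing $|\mu_k-\tau|$. Here we set $\ell=1$.

### A. Monotonic Structure

The learner knows that $0\le\mu_1<\dots<\mu_K\le1$. As in [1], some arm must lie below $\tau$, some arm must reach it, and $k^*$ must exist. The *valid* thresholds are thus $V(\mu)=(\mu_1,\mu_{K-\ell+1}]$.

Reversing the arms and complementing the rewards turns the $\ell$-th arm below $\tau$ into the $\ell$-th arm above $1-\tau$, except at finitely many thresholds. Our minimax results therefore cover that objective too.

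### B. Regret Definition

Let $t_k$ be the number of pulls of arm $k$ in $T$ rounds. The regret and the *averaged regret* are
$$R^\pi(T;\mu,\tau)=\sum_k|\mu_k-\mu_{k^*}|\,\mathbb E[t_k],\qquad \bar R^\pi(T;\mu)=\int_{V(\mu)}R^\pi(T;\mu,\tau)\,d\tau .$$
Put
$$\Lambda=\log(2+K/\sqrt T),\qquad M=\Lambda+\min\{\ell,T^{1/3}\},\qquad \rho=\min\{T,\sqrt{TM}\}.$$
Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between lines.

## III. Lower Bounds on Regret

For a fixed policy and threshold, the laws of the history under two mean vectors satisfy the standard relations
$$\mathrm{KL}(\mathbb P_\mu,\mathbb P_{\mu'})=\sum_k\mathbb E_\mu[t_k]\,I(\mu_k,\mu'_k),\qquad I(p,q)\le\frac{(p-q)^2}{q(1-q)}. \tag{2}$$
In particular, $I(p,q)\le\frac{16}{3}(p-q)^2$ for $q\in[\frac14,\frac34]$.

**Theorem 1 (Minimax lower bound).** *Let $K\ge2\ell+1$. For each objective, every $T\ge1$ and every policy $\pi$,*
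$$\sup_\mu\bar R^\pi(T;\mu)\ge c\rho .$$

*Proof.* It suffices to prove the two lower bounds $c\sqrt{T\min\{\ell,T^{1/3}\}}$ and $c\sqrt{T\min\{\Lambda,T\}}$.

*Step 1: the cost of the rank.* Take a positive integer $m\le\min\{\ell,T^{1/3}\}$ and put $\varepsilon=\frac1{32}\sqrt{m/T}\le\frac1{32m}$. For $\sigma\in\{\pm1\}^m$, set $\mu_1=\frac18$ and
$$\mu_{1+i}=\frac14+\frac{i}{8m}+\sigma_i\varepsilon,\qquad \mu_{\ell+1+i}=\frac12+\frac{i}{8m}\qquad(1\le i\le m).$$
Give arms $m+2,\dots,\ell+1$ fixed increasing means in $(\frac7{16},\frac12)$. Give the arms after $\ell+m+1$ fixed increasing means in $(\frac34,1)$.

Let $\mathcal T_i$ be the open interval of length $\varepsilon$ centred at $\frac14+\frac i{8m}$. For proximity, where $m=\ell=1$, centre it at $\frac12$ instead. Every $\tau\in\mathcal T_i$ is valid. Its optimal arm is $\ell+i$ if $\sigma_i=+1$, and $\ell+i+1$ if $\sigma_i=-1$. The means of these two arms differ by at least $1/(8m)$.

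Fix $\tau\in\mathcal T_i$ and all signs but $\sigma_i$. Write $\mathbb P_\pm$ and $R_\pm$ for the two laws and regrets. Under $\mathbb P_-$, a pull of arm $1+i$ costs at least $1/16$. So $R_-\ge T/(16m)$ if $\mathbb E_-[t_{1+i}]\ge T/m$.

Otherwise (2) gives $\mathrm{KL}(\mathbb P_-,\mathbb P_+)\le\frac Tm\cdot\frac{64}{3}\varepsilon^2=\frac1{48}$. By Pinsker's inequality the total variation distance is below $\frac12$, and
$$R_-+R_+\ge\frac1{8m}\sum_{t\le T}\big[\mathbb P_-(k(t)\le\ell+i)+\mathbb P_+(k(t)>\ell+i)\big]\ge\frac T{16m}.$$

For uniform $\sigma$, the expected regret is therefore at least $T/(32m)$ on a set of thresholds of measure $m\varepsilon$. Hence some $\sigma$ has $\bar R^\pi\ge T\varepsilon/32=\sqrt{mT}/1024$. Now take $m$ as large as allowed.

*Step 2: the cost of the search.* Put $\lambda=\min\{\Lambda,T\}$. By Step 1 we may assume that $\lambda$ exceeds a large absolute constant. Let
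$$m=\lceil3\sqrt{T/\lambda}\rceil\le4\sqrt{T/\lambda},\qquad \varepsilon=\frac1{8m},\qquad n=\Big\lfloor\frac K{3m}\Big\rfloor .$$
Since $K/\sqrt T\ge e^\lambda-2$, we have $\log(n/5)\ge\lambda/2$.

The set $\{2,\dots,K-\ell\}$ has at least $K/3$ elements, so it contains consecutive blocks $\mathcal B_1,\dots,\mathcal B_m$ of $n$ indices each. Draw $z_i$ uniformly from $\mathcal B_i$, independently, and set
$$\mu_k=\frac14+\frac{\varepsilon k}{4K}+\varepsilon\sum_{i=1}^m\phi_i(k),\qquad \phi_i(k)=\mathbf 1\{k\ge z_i\}+\mathbf 1\{k\ge z_i+\ell-1\}+\mathbf 1\{k\ge z_i+\ell\}.$$
These means increase strictly and lie in $[\frac14,\frac34]$. The mean of arm $z_i+\ell-1$ is at distance at least $\varepsilon$ from every other mean.

Fix $i$ and condition on $(z_j)_{j\ne i}$. Let $u_k=\frac14+\varepsilon\sum_{j\ne i}\phi_j(k)$. A translate of $\mathcal B_i$ meets at most two blocks, so $u$ has at most four jumps in $\mathcal B_i$. Thus $u$ equals a constant $a$ on some set $Z\subset\mathcal B_i$ with $|Z|\ge n/5$.

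Let $\mathcal T=(a+\frac34\varepsilon,\,a+\varepsilon)$. For proximity use $\mathcal T=(a+2\varepsilon,\,a+\frac94\varepsilon)$. Whenever $z_i\in Z$, each $\tau\in\mathcal T$ is valid and has $k^*=z_i+\ell-1$.

Fix $\tau\in\mathcal T$. Let $\mathbb P_z$ be the law of the history when $z_i=z$, and let $\mathbb Q$ be its law when $\phi_i$ is deleted from the means. By (2), $\mathrm{KL}(\mathbb P_z,\mathbb Q)\le48T\varepsilon^2\le\lambda/12$. Fano's inequality gives, for each $t\le T$,
$$\frac1{|Z|}\sum_{z\in Z}\mathbb P_z(k(t)=z+\ell-1)\le\frac{\lambda/12+\log2}{\log|Z|}\le\frac12 .$$

So the thresholds with $k^*-\ell+1\in\mathcal B_i$ contribute at least $\frac15\cdot\frac\varepsilon4\cdot\frac{T\varepsilon}2$ to the expectation of $\bar R^\pi$. These sets of thresholds are disjoint for different $i$. Summing over $i$ gives $T\varepsilon/320\ge c\sqrt{T\lambda}$. ∎

Step 1 with $m=1$ shows that the regret is at least $T/32$ when the threshold is also adversarial. For larger $m$, it packs $m$ hard decisions into one instance, and each can be resolved only by pulling an arm far from the target.

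We next turn to the policies considered in [1]. For $\alpha\in[0,1)$, call $\pi$ *$\alpha$-good* if $R^\pi(T;\mu,\tau)=o(T^b)$ for every $b>\alpha$ and every valid pair $(\mu,\tau)$. Uniformly good means $0$-good.

Let $f$ be a continuous probability density on $\{0<\mu_1<\dots<\mu_K<1\}$. Define the Bayes regret and its limiting constant by
$$B^\pi(T)=\int\bar R^\pi(T;\mu)f(\mu)\,d\mu,\qquad \kappa(f)=\int\sum_{k=2}^{K-1}\sqrt{8\mu_k(1-\mu_k)}\,(\mu_{k+1}-\mu_k)\,f(\mu)\,d\mu .$$

**Theorem 2 (Lower bound for $\alpha$-good policies).** *Fix $K\ge\ell+2$ and $f$, and let $\pi$ be $\alpha$-good.*

*(a) For rank $\ell\ge2$, we have $B^\pi(T)\ge T^{1-\alpha/2-o(1)}$.*

*(b) For threshold crossing, we have $\liminf_{T\to\infty} B^\pi(T)/\sqrt{T\log T}\ge\sqrt{1-\alpha}\,\kappa(f)$.*

*Proof.* Let $2\le k\le K-\ell$ and consider pairs $(\mu,\tau)$ with $\mu_k<\tau<\mu_{k+1}$. Let $\theta$ be $\mu$ with its $k$-th coordinate replaced by $\tau$, and let $x=\tau-\mu_k$. Then $\mu=\theta^x:=\theta-xe_k$. This change of variables preserves volume, so
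$$B^\pi(T)\ge\sum_{k=2}^{K-\ell}\int d\theta\int_0^{\theta_k-\theta_{k-1}}R^\pi(T;\theta^x,\theta_k)\,f(\theta^x)\,dx. \tag{3}$$

Fix $k$, $\theta$, $\tau=\theta_k$ and $b\in(\alpha,1)$. Both $(\theta,\tau)$ and $(\theta^x,\tau)$ are valid, with optimal arms $k+\ell-1$ and $k+\ell$ respectively. Since $\pi$ is $\alpha$-good,
$$\mathbb E_\theta[T-t_{k+\ell-1}]=o(T^b). \tag{4}$$

(a) Here $k\ne k+\ell-1$, so $\mathbb E_\theta[t_k]=o(T^b)$. By (2), $\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta^x})\to0$ uniformly over $x\le T^{-b/2}$. For these $x$, Pinsker's inequality and (4) give $\mathbb E_{\theta^x}[t_{k+\ell-1}]=(1-o(1))T$. Fatou's lemma in (3) yields
$$\liminf_{T\to\infty}\frac{B^\pi(T)}{T^{1-b/2}}\ge\int(\theta_{k+\ell}-\theta_{k+\ell-1})f(\theta)\,d\theta>0 .$$
This holds for every $b\in(\alpha,1)$, which proves (a).

(b) Put $x=y\sqrt{\log T/T}$ with $y>0$ fixed, and let $s^2=\theta_k(1-\theta_k)$. Choose $0<\gamma<\min\{1,2s^2(1-b)/y^2\}$ and let $A=\{t_k\le\gamma T\}$. By (4) and Markov's inequality, $\mathbb P_\theta(A)=o(T^{b-1})$.

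We use the change of measure of [2]. Let $W_n$ be the log-likelihood ratio of $\theta^x$ against $\theta$ for the first $n$ rewards of arm $k$. Under $\theta^x$, its increments have mean $(1+o(1))\,y^2\log T/(2s^2T)$ and variance $O(\log T/T)$. By Kolmogorov's inequality, $\max_{n\le\gamma T}W_n\le(1-b)\log T$ with probability tending to one. Therefore
$$\mathbb P_{\theta^x}(A)\le T^{1-b}\,\mathbb P_\theta(A)+o(1)\to0 .$$
Taking the supremum over $\gamma$ and $b$ gives
$$\liminf_{T\to\infty}\frac{R^\pi(T;\theta^x,\theta_k)}{T}\ge(\theta_{k+1}-\theta_k)\min\Big\{1,\frac{2s^2(1-\alpha)}{y^2}\Big\}.$$
The minimum integrates over $y>0$ to $\sqrt{8s^2(1-\alpha)}$. Fatou's lemma in (3), in the variables $(\theta,y)$, finishes the proof. ∎

The proof uses the hypothesis only on instances with $\mu_{k'}=\tau$, which belong to the parameter space of [1]. For threshold crossing, both the coefficient in (1) and the regret at each horizon are continuous as $\mu_{k'}$ decreases to $\tau$. So any finite-time guarantee that is a continuous function of this coefficient extends to those instances.

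## IV. Algorithms

We give two policies that together match Theorem 1. The first searches near the threshold and suits $\ell\le T^{1/3}$. The second does most of its searching near the target and suits larger $\ell$. We then match Theorem 2.

Every subroutine call uses fresh samples. In analysing the first two policies, we let exploration run to completion and then charge $T$ further pulls of the selected arm. This can only overestimate the regret.

### A. Two Subroutines

The first subroutine is a triangular sequential test in the style of Anderson [13]. Let $0<w\le1$, $L\ge1$ and $[v,v+w]\subset[-1,2]$.

> **TEST$(k,v,w,L)$.** Pull arm $k$ repeatedly, and let $S_n$ be the sum of the first $n$ rewards. After each pull, return HIGH if $S_n-n(v+w/4)\ge L/w$. Otherwise return LOW if $S_n-n(v+3w/4)\le-L/w$.

**Lemma 1.** *(a) The probability of HIGH is nondecreasing in $\mu_k$.*

*(b) Let $x\ge0$. If $\mu_k\le v-x$, then HIGH has probability at most $e^{-2L(1+x/w)}$. If $\mu_k\ge v+w+x$, the same bound holds for LOW.*

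*(c) The expected number of pulls is at most $CL/(w(w+|\mu_k-v|))$. The expected regret is at most $CL(w+|v-\mu_{k^*}|)/w^2$.*

*Proof.* Increasing any reward increases both statistics, so a monotone coupling gives (a).

For (b), suppose $\mu_k\le v-x$ and let $\eta=8x+2w$. By Hoeffding's lemma, $\exp(\eta(S_n-n(v+w/4)))$ is a supermartingale. The maximal inequality bounds the probability of HIGH by $e^{-\eta L/w}$. The other case is symmetric.

For (c), the two statistics differ by $nw/2$, so the number of pulls $N$ is at most $\lceil4L/w^2\rceil$. This suffices if $|\mu_k-v|\le2w$. If $\mu_k>v+2w$, note that the first statistic is at most $L/w+2$ at time $N$. Wald's identity gives $(\mu_k-v-w/4)\,\mathbb EN\le3L/w$. If $\mu_k<v-2w$, use the second statistic. The regret bound follows from $|\mu_k-\mu_{k^*}|\le|\mu_k-v|+|v-\mu_{k^*}|$. ∎

The second subroutine uses noisy binary search [9]. We need the following case of [10, Theorem 1.1], with target $1/2$, tolerance $1/5$ and failure probability $1/20$.

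**Fact 1.** *Consider $n\ge3$ coins with unknown heads probabilities $0=p_1\le\dots\le p_n=1$. There is an algorithm that makes at most $C\log n$ flips and returns an index $i<n$ such that, with probability at least $0.95$, both $p_i<0.7$ and $p_{i+1}>0.3$.*

We apply it to growing windows, as in unbounded search [14], and check each answer. Let $2\le r_0\le K+1$.

> **LOCATE$(r_0,v,w,L)$.** For $s=1,2,\dots$:
> 1. Take the arms $k$ with $\max\{1,r_0-2^{2^s}\}\le k<r_0$. Treat each as a coin that shows heads when TEST$(k,v+w/3,w/3,1)$ is HIGH.
> 2. Add an always-tails coin on the left and an always-heads coin, labelled $r_0$, on the right. Apply Fact 1, and let $r$ be the label of coin $i+1$.
> 3. Check that $r=r_0$ or TEST$(r,v,w/3,sL)$ is HIGH. Check that $r=1$ or TEST$(r-1,v+2w/3,w/3,sL)$ is LOW. If both checks pass, return $r$.

**Lemma 2.** *Let $r$ be the output and let $d=\#\{k<r_0:\mu_k\ge v\}$.*

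*(a) For $x\ge0$, each of the events $\{r<r_0,\ \mu_r\le v-x\}$ and $\{r>1,\ \mu_{r-1}\ge v+w+x\}$ has probability at most $e^{-L(1+x/w)}$.*

*(b) The expected regret is at most $CL\log(2+d)\,(w+|v-\mu_{k^*}|)/w^2$.*

*Proof.* Put $q=e^{-L(1+x/w)}\le1/e$. Either event in (a) requires an error in step 3. By Lemma 1(b), its probability is at most $\sum_{s\ge1}q^{2s}\le q$.

For (b), the coins are ordered by Lemma 1(a). Suppose that $2^{2^s}>d$ and that the search in step 2 succeeds. Since $e^{-2}<0.3$, either $r=r_0$ or $\mu_r>v+w/3$. If coin $i$ is an arm, then likewise $\mu_{r-1}<v+2w/3$. If it is the added coin, then every arm in the window has mean above $v$. The window then has at most $d$ arms, so $r=1$.

Thus each attempt with $2^{2^s}>d$ terminates with conditional probability at least $0.95(1-2e^{-2})>2/3$. By Lemma 1(c), attempt $s$ has conditional expected regret at most $C2^sL(w+|v-\mu_{k^*}|)/w^2$. The first $s$ with $2^{2^s}>d$ satisfies $2^s\le C\log(2+d)$. Summing the geometric series before and after this $s$ proves (b). ∎

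Both policies take an accuracy $\varepsilon=2^{-J}$ with $J\ge2$. Phase $j$ uses
$$w_j=2^{-j},\qquad L_j=J-j+1,\qquad\text{so that}\quad\sum_{j\le J}w_je^{-L_j}\le C\varepsilon. \tag{5}$$
Demanding less confidence at finer scales is a known device in phased elimination [15].

### B. Searching Near the Threshold

To treat all objectives together, define *probes* $1,\dots,K-\ell$ with increasing means $\nu_k$. For objectives (i) and (ii), probe $k$ is arm $k$. For proximity, probe $k$ pulls arm $k$ or arm $k+1$ with equal probability, so its reward is Bernoulli with mean $\nu_k=(\mu_k+\mu_{k+1})/2$.

In every case a pull of probe $k$ costs $|\nu_k-\mu_{k^*}|$ in expectation, since $\mu_{k^*}$ is never strictly between $\mu_k$ and $\mu_{k+1}$. So Lemmas 1 and 2 apply to probes.

From now on put $k'=1+\#\{k:\nu_k<\tau\}$. This agrees with the earlier definition for (i) and (ii), and $k^*=k'+\ell-1$ for all three objectives. Say that $r\in\{1,\dots,K-\ell+1\}$ *misplaces* probe $k$ if $r\le k<k'$ or $k'\le k<r$. Telescoping gives
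$$|\mu_{r+\ell-1}-\mu_{k^*}|=\sum_k(\mu_{k+\ell}-\mu_{k+\ell-1})\,\mathbf 1\{r\text{ misplaces }k\}. \tag{6}$$
The weights in (6) do not depend on $\tau$ and sum to at most one.

> **Algorithm 1: Threshold-Side Search.** All subroutine calls act on probes.
> 1. Set $r_0=K-\ell+1$.
> 2. For $j=1,\dots,J$:
>    - Set $r_j=$ LOCATE$(r_{j-1},\tau,w_j,L_j)$.
>    - Exit the loop if $r_j=1$ or TEST$(r_j-1,\tau-w_j,w_j,L_j)$ is LOW.
> 3. Let $r$ be the last $r_j$. Play arm $r+\ell-1$ from then on.

The search is expensive when many probes lie near $\tau$ and the target lies far from $\tau$. The next lemma shows that few thresholds have both properties. For $h\ge0$, define
$$\Delta(\tau)=|\mu_{k^*}-\tau|,\qquad n_h(\tau)=\#\{k\ge k'-1:\ |\nu_k-\tau|\le h\}.$$

**Lemma 3.** $\displaystyle\int_{V(\mu)}(h+\Delta)\log(1+n_h)\,d\tau\le2h\log(1+2Kh)+2h\ell .$

*Proof.* Each $k$ counted by $n_h$ satisfies $\Delta\le h+\mu_{k+\ell}-\mu_k$. For (i) and (ii) this follows from $k^*\le k+\ell$. For proximity it follows from $\Delta\le|\mu_k-\tau|$. Since $\log(1+n)\le n$,
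$$(h+\Delta)\log(1+n_h)\le2h\log(1+n_h)+\sum_k(\mu_{k+\ell}-\mu_k)\,\mathbf 1\{|\nu_k-\tau|\le h\}.$$
Integrate the first term using Jensen's inequality and $\int n_h\,d\tau\le2Kh$. For the second, use $\sum_k(\mu_{k+\ell}-\mu_k)\le\ell$. ∎

**Theorem 3 (Regret of Algorithm 1).** *For each objective and every $\mu$,*
$$\bar R(T;\mu)\le C\Big(T\varepsilon+\frac{\ell+\log(2+K\varepsilon)}{\varepsilon}\Big).$$

*Proof. The selected arm.* Suppose the final $r$ misplaces probe $k$, and let $x=|\nu_k-\tau|$.

If $r\le k<k'$, some call to LOCATE moved the pointer to a probe of mean at most $\tau-x$. If $k'\le k<r$, then $\nu_{r-1}\ge\tau+x$. In this second case, either an exit test returned LOW on probe $r-1$, or $r$ is the output of LOCATE in phase $J$. By Lemmas 1(b) and 2(a),
$$\mathbb P(r\text{ misplaces }k)\le e^{1-x/\varepsilon}+\sum_je^{-L_j(1+x/w_j)} .$$
By (5), this integrates over $\tau$ to at most $C\varepsilon$. By (6), step 3 contributes at most $CT\varepsilon$.

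*Exploration.* Let $E_j$ be the event that phase $j$ is run, and on it put $d_j=(r_{j-1}-k')_+$. By Lemmas 1(c) and 2(b), the conditional expected regret of this phase is at most
$$CL_j\log(2+d_j)\,(w_j+\Delta)/w_j^2. \tag{7}$$

For $j\ge2$, on $E_j$ put $q=\max\{r_{j-1},k'\}-1\ge1$ and $H=|\nu_q-\tau|$. Then $n_H\ge\max\{1,d_j\}$, so $\log(2+d_j)\le2\log(1+n_H)$.

Suppose $H>sw_{j-1}$ for an integer $s\ge1$. If $r_{j-1}>k'$, then the previous LOCATE returned an index whose left neighbour has mean above $\tau+sw_{j-1}$. Otherwise the previous exit test returned HIGH on a probe of mean below $\tau-sw_{j-1}$. Hence $\mathbb P(E_j,\,H>sw_{j-1})\le2e^{-s}$, and
$$\mathbb E[\mathbf 1_{E_j}\log(2+d_j)]\le C\sum_{s\ge1}e^{-s}\log(1+n_{sw_{j-1}}).$$

Insert this in (7) and apply Lemma 3 with $h=sw_{j-1}\ge w_j$. The averaged regret of phase $j$ is at most
$$CL_j\,\big(\ell+\log(2+Kw_j)\big)/w_j .$$
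For $j=1$ the same bound follows directly from (7). With $i=J-j$, we have $L_j=i+1$, $w_j=2^i\varepsilon$ and $\log(2+Kw_j)\le\log(2+K\varepsilon)+i$. Summing over $i$ completes the proof. ∎

### C. Searching Near the Target

For large $\ell$, pulls near the threshold can cost a constant each, so even a binary search there is expensive. We search instead for the value $\mu_{k^*}$. To compare it with a level $v$, we first find the arm $r$ at which the means cross $v$. This is cheap when $v$ is near $\mu_{k^*}$. One expensive test then suffices, because $k^*\ge r$ exactly when $\mu_{r-\ell}<\tau$.

> **Algorithm 2: Target-Side Search.** Let $\varepsilon_j=2^{-(J-j)/4}\varepsilon$.
> 1. Set $\mathrm{lo}=\ell$, $\mathrm{hi}=K$ and $a=0$.
> 2. For $j=2,\dots,J$, do the following twice, unless the phase ends earlier:
>    - Set $v=a+w_j$ and $r=$ LOCATE$(K+1,v,w_j,L_j)$.
>    - If $\mathrm{lo}<r\le\mathrm{hi}$, run the *sign test* TEST$(r-\ell,\tau,\varepsilon_j,1)$. On LOW set $\mathrm{lo}=r$. On HIGH set $\mathrm{hi}=r-1$.
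>    - If now $r\le\mathrm{lo}$, set $a=v$. Otherwise $r>\mathrm{hi}$, and the phase ends.
> 3. Play arm $\mathrm{lo}$ from then on.

**Theorem 4 (Regret of Algorithm 2).** *For every rank $\ell$ and every $\mu$,*
$$\bar R(T;\mu)\le C\Big(T\varepsilon+\frac{\log K}{\varepsilon}+\frac1{\varepsilon^2}\Big).$$

*Proof. The selected arm.* Let $U$ be the sum, over all calls to LOCATE, of
$$(v-\mu_r)_+\mathbf 1\{r\le K\}+(\mu_{r-1}-v-w_j)_+\mathbf 1\{r>1\}.$$
Lemma 2(a) and (5) give $\mathbb EU\le C\varepsilon$.

Let $a_j$ be the value of $a$ after phase $j$, with $a_1=0$. The intervals $[\mathrm{lo},\mathrm{hi}]$ are nonempty and nested. We claim that the final one satisfies
$$a_j-U\le\mu_{\mathrm{lo}}\le\mu_{\mathrm{hi}}\le a_j+2w_j+U\qquad(1\le j\le J). \tag{8}$$
This is trivial for $j=1$. The value $a$ is raised to $v$ only when $r\le\mathrm{lo}$, which gives the left inequality. If phase $j$ ends with $r>\mathrm{hi}$, then $\mu_{\mathrm{hi}}\le\mu_{r-1}\le a_j+2w_j+U$. Otherwise $a$ was raised twice, so $a_j+2w_j=a_{j-1}+2w_{j-1}$ and induction applies.

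Let $D$ be the distance from $\mu_{k^*}$ to the final interval $[\mu_{\mathrm{lo}},\mu_{\mathrm{hi}}]$. Express $D$ by (6), taking $r+\ell-1$ to be the index in $[\mathrm{lo},\mathrm{hi}]$ nearest to $k^*$. If $k\ge k'$ is misplaced, a sign test returned LOW on arm $\mathrm{lo}-\ell\ge k$. If $k<k'$ is misplaced, a sign test returned HIGH on arm $\mathrm{hi}+1-\ell\le k$.

By Lemma 1(b), either event has probability at most $2\sum_je^{1-|\mu_k-\tau|/\varepsilon_j}$. Hence
$$\int_{V(\mu)}\mathbb ED\,d\tau\le C\sum_j\varepsilon_j\le C\varepsilon .$$
By (8), the selected arm costs at most $2\varepsilon+2U+D$ per round. It therefore contributes at most $CT\varepsilon$.

*Calls to LOCATE.* In phase $j$, (8) at index $j-1$ gives $|v-\mu_{k^*}|\le4w_j+U+D$. Apply Lemma 2(b) conditionally at the start of each call, then take expectations and integrate over $\tau$. The calls in phase $j$ contribute at most $CL_j\log K/w_j$. The sum over $j$ is at most $C\log K/\varepsilon$.

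*Sign tests.* In phase $j$, the level $v$ is one of at most $2^j$ multiples of $w_j$, and each level is used at most once. Let $p_v(\tau)$ be the probability that $v$ is used. Then $\sum_vp_v^2\le\sum_vp_v\le2$.

Given that $v$ is used, the output of LOCATE has a law $q_v$ that *does not depend on $\tau$*. By Lemma 1(c), the subsequent sign test makes at most $CG_v(\tau)$ pulls in expectation, where
$$G_v(\tau)=\sum_{r=\ell+1}^K\frac{q_v(r)}{\varepsilon_j(\varepsilon_j+|\mu_{r-\ell}-\tau|)} .$$
Jensen's inequality gives $\int G_v^2\,d\tau\le2\varepsilon_j^{-3}$. By Cauchy–Schwarz,
$$\sum_v\int_{V(\mu)}p_vG_v\,d\tau\le\big(2\cdot2^{j+1}\varepsilon_j^{-3}\big)^{1/2}=2\varepsilon^{-2}\,2^{-(J-j)/8}.$$
Each pull costs at most one, so all sign tests together contribute at most $C\varepsilon^{-2}$. ∎

**Corollary 1 (Minimax rate).** *For each objective, all $K\ge2\ell+1$ and all $T\ge1$,*
$$c\rho\le\inf_\pi\sup_\mu\bar R^\pi(T;\mu)\le C\rho .$$

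*Proof.* The lower bound is Theorem 1. The upper bound is trivial if $\rho\ge T/4$. Otherwise choose $\varepsilon=2^{-J}$ with $\frac12\sqrt{M/T}<\varepsilon\le\sqrt{M/T}$.

If $\ell\le T^{1/3}$, use Theorem 3, noting that $\ell\le M$ and $\log(2+K\varepsilon)\le\Lambda+\log\sqrt M\le2M$. If $\ell>T^{1/3}$, use Theorem 4, noting that $\log K\le\Lambda+\frac12\log T\le CM$ and $1/\varepsilon\le2T^{1/3}\le2M$. In both cases the bound is $C(T\varepsilon+M/\varepsilon)\le C\rho$. ∎

### D. The Best α-Good Policies

Write $\hat\mu_{k,n}$ for the average of the first $n$ rewards of arm $k$. We use the following form of [16, Theorem 10].

**Fact 2.** *For $\beta>1$ and $T\ge2$, the probability that some $n\le T$ has both $\hat\mu_{k,n}<\mu_k$ and $nI(\hat\mu_{k,n},\mu_k)>\beta$ is at most $e\lceil\beta\log T\rceil e^{-\beta}$.*

**Theorem 5 (Tightness of Theorem 2).** *Fix $K\ge\ell+2$ and $\alpha\in[0,1)$. There is an $\alpha$-good policy, not depending on $f$, such that:*

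*(a) for rank $\ell\ge2$, $B^\pi(T)\le T^{1-\alpha/2+o(1)}$;*

*(b) for threshold crossing, $B^\pi(T)/\sqrt{T\log T}\to\sqrt{1-\alpha}\,\kappa(f)$.*

*Proof.* Take $T$ large. Implied constants may depend on $K$ and $\alpha$.

(a) Let $n_0=\lceil T^\alpha\log^2T\rceil$. Pull each arm until $|\hat\mu_{k,n}-\tau|>\sqrt{\log T/n}$ or $n=n_0$. Declare the arm below $\tau$ if at that time $\hat\mu_{k,n}<\tau-\sqrt{\log T/n}$. If $m$ arms are declared below, play arm $\min\{K,m+\ell\}$ from then on.

By Hoeffding's inequality, with probability at least $1-2K/T$ we have $|\hat\mu_{k,n}-\mu_k|\le\sqrt{\log T/n}$ for all $k$ and all $n\le n_0$. On this event, an arm at distance $x$ from $\tau$ is explored at most $\min\{n_0,1+4\log T/x^2\}$ times. It can be misclassified only if $0<\tau-\mu_k\le2\sqrt{\log T/n_0}$.

So each fixed instance eventually has regret $O(n_0)$, and the policy is $\alpha$-good. Integrating over $\tau$ gives, uniformly in $\mu$,
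$$\bar R^\pi=O\big(\sqrt{n_0\log T}+T\sqrt{\log T/n_0}\big)\le T^{1-\alpha/2+o(1)} .$$

(b) Start at arm 2. After the $n$-th pull of arm $k<K$, move to arm $k+1$ if $\hat\mu_{k,n}<\tau$ and $nI(\hat\mu_{k,n},\tau)>\beta_n$. Here $\beta_n=\log T$ for $n\le T/\log T$, and $\beta_n=(1-\alpha)\log T$ for larger $n$.

By Fact 2, the probability of leaving $k^*$ is $O(T^{-1}\log^2T)$ in the first range of $n$, and $O(T^{\alpha-1}\log^2T)$ in the second. If $\mu_{k^*}\ge\tau+(\log T)/\sqrt T$, Hoeffding's inequality and a union bound improve the second estimate to $1/T$. So arms above $k^*$ contribute $O(T^\alpha\log^2T)$ to each regret, and $O(\log^2T+T^{\alpha-1/2}\log^3T)=o(\sqrt T)$ to $B^\pi(T)$.

Now let $2\le k\le K-1$ and $\tau=\mu_k+x$ with $x>0$. For $n>2\log T/x^2$, Pinsker's inequality shows that the policy leaves arm $k$ if $\hat\mu_{k,n}\le\mu_k+x/2$. Hoeffding's inequality then gives $\mathbb E[t_k]\le C\log T/x^2$. Hence the policy is $\alpha$-good. With $x=y\sqrt{\log T/T}$, we also obtain the integrable bound $\mathbb E[t_k]/T\le\min\{1,C/y^2\}$.

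Fix $\mu$ and $y$, put $s^2=\mu_k(1-\mu_k)$, and take $\gamma>2s^2/y^2$. At $n=\lceil\gamma T\rceil$, the ratio $(\hat\mu_{k,n}-\mu_k)/x$ tends to zero in probability. So $\hat\mu_{k,n}<\tau$ with probability tending to one, and $nI(\hat\mu_{k,n},\tau)/\log T\to\gamma y^2/(2s^2)$ in probability. The same holds for every fixed $\gamma>0$. Since $\beta_n=(1-\alpha)\log T$ at such $n$, it follows that
$$\limsup_{T\to\infty}\mathbb E[t_k]/T\le\min\{1,\,2s^2(1-\alpha)/y^2\}.$$

Each pull of arm $k$ costs at most one, and costs exactly $\mu_{k+1}-\mu_k$ for large $T$. The reverse Fatou lemma in $(\mu,y)$, summed over $k$, gives the upper bound $\sqrt{1-\alpha}\,\kappa(f)$. Theorem 2(b) gives the matching lower bound. ∎

## V. An Example with Random Means

The experiments in [1] use ten randomly drawn means. Suppose the means are $K$ independent uniform variables, sorted. We can then compute $\kappa(f)$.

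Condition on one of the variables being $x$. Its expected distance to the next larger variable, counted as zero if there is none, is $\int_0^{1-x}\big((1-u)^{K-1}-x^{K-1}\big)\,du$. The event that $x$ is the smallest variable contributes $(1-x)^K/K$ and must be removed. Therefore
$$\kappa(f)=\int_0^1\sqrt{8x(1-x)}\,\big[1-x^K-(1-x)^K-K(1-x)x^{K-1}\big]\,dx .$$
This is about $0.90$ for $K=10$, and it tends to $\pi/\sqrt8$ as $K\to\infty$. For $K=10$, the optimal Bayes regrets are as follows.

| Objective | All policies | Uniformly good policies |
|---|---|---|
| First arm above $\tau$ | $O(\sqrt T)$ | $(\kappa(f)+o(1))\sqrt{T\log T}$ |
| Fourth arm above $\tau$ | $O(\sqrt T)$ | $T^{1-o(1)}$ |

## VI. Limitations

The minimax rate is determined only up to absolute constants, and the algorithms have not been tuned or simulated. The threshold is uniform. For another bounded density, the upper bound is multiplied by the supremum of the density, and this dependence may not be optimal. The matching policies use the horizon and the direction of monotonicity.

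Theorem 2 relies on instances in which a mean equals $\tau$. It says nothing about policies exempted from those instances, or about the proximity objective.

## VII. Conclusion

We determined the best regret guarantee for threshold-based monotonic bandits with arbitrary means and a uniform threshold. The rank of the target costs $\min\{\sqrt{\ell T},T^{2/3}\}$, and the search costs $\sqrt{T\log(2+K/\sqrt T)}$. For the crossing and rank objectives, no uniformly good policy attains this guarantee. Uniform goodness costs a factor of $\sqrt{\log T}$ for the first arm above the threshold, and it forces nearly linear Bayes regret for every later arm.
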